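# Max-Min Neural Network Operators in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the error of multivariate max-min neural network operators depends on the number $r$ of variables. For Hölder classes we find the exact order of the $L^p$ error in the mesh parameter $n$, the dimension $r$ and the exponent $p$ simultaneously. On a fixed grid, convergence holds exactly when $r=o(n^2)$. After averaging over the position of the grid, and for $p<\infty$, it holds exactly when $r=o(n^3)$. For periodic functions the averaged error then tends to zero uniformly in $r$, if and only if the sigmoidal function is not affine on $[1/2,3/2]$. The main tool is a dimension-free maximal inequality for Lipschitz functions.

## 1. Introduction and Preliminary

A network with one hidden layer combines the responses of its neurons to an input $y\in\mathbb R^r$. In a neural network operator, the neurons sit at the points of a grid of mesh $1/n$ and store samples of the target function. Their responses are built from a *sigmoidal function*, that is, a function $\mu:\mathbb R\to\mathbb R$ with limits $0$ at $-\infty$ and $1$ at $+\infty$.

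Linear multivariate operators of this kind were studied by Anastassiou [1] and by Costarelli and Spigler [6]. Costarelli and Vinti [7] treated the max-product version; see [5] for recent related inverse results. Following the pseudo-linear approach of Bede et al. [4], Aslan [2] introduced univariate max-min operators. Aslan, De Marchi and Erb [3] then obtained $L^p$ estimates for their Kantorovich form. Yadav, Singh and Dai [12], motivated by high-dimensional data, extended the max-min operators to $r$ variables.

We write $\vee$ and $\wedge$ for supremum and infimum, $|\cdot|$ for the Euclidean norm, and $\mathcal R=[0,1]^r$. The modulus of continuity $\omega(h,\delta)$ refers to the Euclidean norm. We put
$$\varphi(x)=\tfrac12\big(\mu(x+1)-\mu(x-1)\big),\qquad \rho(y)=\prod_{i=1}^r\varphi(y_i),\qquad \gamma=\frac{\varphi(0)}{\varphi(1)}.$$
As in [12], $\mu$ is non-decreasing, $\mu(2)>\mu(1)$, and

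- (a) $\mu-\frac12$ is odd;
- (b) $\mu\in C^2(\mathbb R)$ is concave on $[0,\infty)$.

The decay condition of [12],

- (c) $\mu(x)=O(|x|^{-\alpha})$ as $x\to-\infty$, for some $\alpha>0$,

is needed only for explicit rates. Except in Theorem 4.2, which shows that it is necessary, we also assume

- (d) $\mu$ is not affine on $[\frac12,\frac32]$, that is, $\mu'(\frac32)<\mu'(\frac12)$.

**Definition 1.1.** For $\theta\in[0,1)^r$, let $J_\theta=(\mathbb Z^r+\theta)\cap[0,n]^r$ be the set of *nodes*. For $h:\mathcal R\to[0,1]$ and $y\in\mathcal R$, put
$$\mathcal L_n^\theta(h;y)=\bigvee_{z\in J_\theta}h\Big(\frac zn\Big)\wedge w_z(y),\qquad w_z(y)=\frac{\rho(ny-z)}{\bigvee_{z'\in J_\theta}\rho(ny-z')}.$$
The quasi-interpolation operator $\mathcal P_n^\theta$ acts on $h:\mathbb R^r\to[0,1]$ and is defined with $\mathbb Z^r+\theta$ in place of $J_\theta$.

Up to translation, these are the operators of [12]: $\mathcal L_n^\theta$ is their operator on the box $\mathcal R-\theta/n$. Thus $\theta$ records the position of the box relative to the grid. With $\|\cdot\|_p$ the norm of $L^p(\mathcal R)$, the *averaged error* is
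$$\mathcal E_p(\mathcal L_n,h)=\Big(\int_{[0,1)^r}\|\mathcal L_n^\theta h-h\|_p^p\,d\theta\Big)^{1/p},$$
with the usual change for $p=\infty$, and likewise for $\mathcal P_n$.

The estimate of [12, Theorem 3.1] is
$$\|\mathcal L_nh-h\|_\infty\le\omega(h,\delta)\vee\frac{m_\alpha(\rho)}{\varphi(1)^r(n\delta)^\alpha},\qquad m_\alpha(\rho)=\sup_x|x|^\alpha\rho(x).$$
Since $m_\alpha(\rho)\ge\rho(e_1)$, its constant is at least $\gamma^{r-1}$, which grows exponentially in $r$. This suggests a question that does not seem to have been considered: *how fine must the grid be, compared with the dimension?*

We answer it for every $\mu$ as above. For the logistic function, $n\ge2$ and $1$-Lipschitz $h$, the worst-case $L^p$ errors have the following exact orders, each truncated at $1$.

| Setting | Exact order |
|---|---|
| $\mathcal L_n^\theta$, fixed $\theta$ | $(\log n+\sqrt r)/n$ |
| $\mathcal L_n^\theta$, averaged over $\theta$ | $(\log n+\sqrt{p\wedge r})/n+\sqrt r/n^{3/2}$ |
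| $\mathcal P_n^\theta$, averaged over $\theta$, periodic $h$ | $(\log n+\sqrt{p\wedge r})/n$ |

The difficulty lies in the last two lines. Informally, a typical point $ny$ has about $\sqrt r$ coordinates within $r^{-1/2}$ of the midpoint between two nodes. Rounding any subset of them the other way changes the weight by only a bounded factor. So about $2^{\sqrt r}$ neurons compete in the maximum, and a union bound loses a factor $r^{1/4}$. Lemma 2.3 removes this loss.

Averaging over shifts goes back, in numerical integration, to Cranley and Patterson [8]. Our tensorization argument is modelled on Maurey's infimal convolution method [11]. The closest result to Lemma 2.3 that we know is due to Faifman, Klartag and Milman [9], who showed that Lipschitz functions on a torus are almost constant on random coordinate subtori of nearly logarithmic dimension.

Throughout, $C$ and $c$ are positive constants depending **only on $\mu$**, and $\asymp$ denotes two-sided bounds with such constants. For $0<t\le1$, let
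$$D_r(t)=\max\{|m|:\ m\in\mathbb Z^r,\ \rho(m)\ge t\rho(0)\}.$$

**Lemma 1.2.**

$(A_1)$ The function $\varphi$ is even and decreases weakly to $0$ on $[0,\infty)$, and $\varphi(1)>0$. Under (d), there is $\kappa>0$ such that, for $0\le d\le1$ and $d'\ge d$,
$$\varphi(d')/\varphi(d)\le\exp\big(-\kappa\cdot\operatorname{length}([d,d']\cap[\tfrac12,\tfrac32])\big).$$
In particular, $\gamma>1$.

$(A_2)$ A node $z^*$ nearest to $ny$ has weight $1$, and $w_z(y)=\prod_i\varphi(ny_i-z_i)/\varphi(ny_i-z_i^*)$. For $a,c_z\in[0,1]$ and $0<s\le1$,
$$\Big|\bigvee_zc_z\wedge w_z(y)-a\Big|\le s\vee\bigvee_{w_z(y)\ge s}|c_z-a|.$$

$(A_3)$ If $m\in\mathbb Z^r$ and $\rho(m)\ge t\rho(0)$, then $m$ has at most $\log_\gamma(1/t)$ non-zero coordinates. Moreover,
$$\sup_rD_r(t)<\infty,\qquad D_r(t)^2\ge r\wedge\lfloor\log_\gamma(1/t)\rfloor.$$

**Proof.** For $x\ge0$ we have $2\varphi'(x)=\mu'(x+1)-\mu'(|x-1|)$, and $\mu'$ is non-increasing on $[0,\infty)$. Hence $\varphi'\le0$ there, and $\varphi'\le\varphi'(\frac12)$ on $[\frac12,\frac32]$. Also $2\varphi(1)=\mu(2)-\mu(0)>0$. This gives $(A_1)$ with $\kappa=-\varphi'(\frac12)/\varphi(0)$.

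The denominator of $w_z$ is maximized coordinatewise, which gives the first part of $(A_2)$. The supremum in the second part is at least $c_{z^*}$, and its terms with $w_z<s$ are less than $s$. This proves the inequality.

For $(A_3)$, each non-zero coordinate contributes a factor at most $1/\gamma$ to $\rho(m)/\rho(0)$, and each coordinate is bounded by $D_1(t)$. Vectors of zeros and ones give the lower bound. ∎

## 2. Convergence of max-min neural network operators in high dimension

**Theorem 2.1.** *Let $h\in C(\mathcal R,[0,1])$, $n,r\ge1$, $0<t\le1$ and $1\le p\le\infty$. Then, for every $\theta$,*
$$\|\mathcal L_n^\theta h-h\|_\infty\le Ct+C\omega\Big(h,\frac{D_r(t)+\sqrt r}{n}\Big).\tag{2.1}$$
*Moreover,*
$$\mathcal E_p(\mathcal L_n,h)\le Ct+C\omega\Big(h,\frac{D_r(t)+\sqrt{p\wedge r}+\sqrt{r/n}}{n}\Big).\tag{2.2}$$

The proof rests on three lemmas. The first is one-dimensional, and it is essential that no constant appears on its right side.

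**Lemma 2.2.** *Let $u,v\ge0$ be continuous and $\ell$-periodic on $\mathbb R$, and put $Qu(x)=\sup_{\eta\in\mathbb R}e^{-\eta^2/4}u(x+\eta)$. If $\xi=\pm1$ and $\tau$ is uniform on $[0,1]$, then*
$$\mathbb E\int_0^\ell\big(u(x)\vee e^{-5\tau}u(x+\xi)\big)\,v(x)\,dx\le\int_0^\ell Qu\,Qv.$$

**Proof.** By symmetry, take $\xi=1$. Put $g=Qu-u\ge0$. We claim that
$$\mathbb E\big(e^{-5\tau}u(x+1)-u(x)\big)_+\le\frac25\Big(g(x)+\int_x^{x+1}g\Big).\tag{2.3}$$
We may assume $b:=u(x+1)>u(x)$. Write $u(x)=(1-a)b$ with $0<a\le1$. The left side of (2.3) is at most
$$\frac b5\int_0^\infty(e^{-s}-1+a)_+\,ds=\frac b5\big(a+(1-a)\log(1-a)\big)\le\frac{ba^2}5.\tag{2.4}$$

Let $\tilde u=u\wedge b$. Whenever $|z'-z|\le a$,
$$\tilde u(z')-\tilde u(z)\le g(z)+ba^2/4.$$
This is clear if $u(z)\ge b$. Otherwise it follows from $Qu(z)\ge(1-a^2/4)\tilde u(z')$.

Fix $\sigma\in(0,a)$. Consider the chain that starts at $x$, passes through the points $x+\sigma+ja<x+1$ $(j\ge0)$, and ends at $x+1$. Its steps have length at most $a$, so summing the last inequality along it gives
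$$ab\le g(x)+\frac{ba^2}4+\sum_{j\ge0:\ \sigma+ja<1}\Big(g(x+\sigma+ja)+\frac{ba^2}4\Big).$$
Integrating over $\sigma\in(0,a)$, we get
$$ba^2\le a\,g(x)+\frac{ba^3}4+\int_x^{x+1}g+\frac{ba^2}4.$$
Hence $ba^2/2\le g(x)+\int_x^{x+1}g$. With (2.4), this proves (2.3).

Now $v\le Qv$, and $v(x)\le e^{1/4}Qv(z)$ for $|z-x|\le1$. Multiply (2.3) by $v(x)$ and integrate over a period. The result is at most
$$\tfrac25(1+e^{1/4})\int_0^\ell g\,Qv\le\int_0^\ell g\,Qv.$$
Adding $\int_0^\ell uv\le\int_0^\ell u\,Qv$ completes the proof. ∎

For $U\in[-\frac12,\frac12]^r$ and $S\subset\{1,\dots,r\}$, write
$$\xi_i=\operatorname{sgn}U_i,\qquad\tau_i=1-2|U_i|,\qquad\xi_S=\sum_{i\in S}\xi_ie_i,\qquad\tau(S)=\sum_{i\in S}\tau_i,$$
with $\operatorname{sgn}0=1$. If $U$ is uniform, then all the $\xi_i$ and $\tau_i$ are independent, and each $\tau_i$ is uniform on $[0,1]$. For random variables, $\|\cdot\|_p$ denotes the $L^p$ norm on the probability space.

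**Lemma 2.3 (maximal inequality).** *Let $f:\mathbb R^r\to\mathbb R$ be $1$-Lipschitz and $\ell$-periodic in each variable. Let $X$ be uniform modulo $\ell\mathbb Z^r$, and let $U$ be independent of $X$ and uniform on $[-\frac12,\frac12]^r$.*

$(B_1)$ *For every real $s$,*
$$\mathbb E\bigvee_S\exp\Big(s\big[f(X+\xi_S)-f(X)\big]-5\tau(S)\Big)\le e^{2s^2}.$$

$(B_2)$ *For $L\ge0$ and $1\le p\le\infty$,*
$$\Big\|\bigvee_{\tau(S)\le L}|f(X+\xi_S)-f(X+U)|\Big\|_p\le C\sqrt{r\wedge(L+p)}.$$

**Proof.** Put $M_iu(x)=u(x)\vee e^{-5\tau_i}u(x+\xi_ie_i)$, and let $Q_i$ be $Q$ acting in the $i$th variable. Each of these operators is a supremum of weighted translations. They therefore commute, and they preserve continuity and periodicity. For $u=e^{sf}$ and $v=e^{-sf}$, set
$$I_j=\mathbb E\Big[(Q_1\cdots Q_jM_{j+1}\cdots M_ru)(X)\,(Q_1\cdots Q_jv)(X)\Big],\qquad0\le j\le r.$$
Condition on everything except $X_j$ and $\tau_j$. Apply Lemma 2.2 in the $j$th variable to the functions $Q_1\cdots Q_{j-1}M_{j+1}\cdots M_ru$ and $Q_1\cdots Q_{j-1}v$. This gives $I_{j-1}\le I_j$.

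The left side of $(B_1)$ is $I_0$. Since $f$ is $1$-Lipschitz,
$$Q_1\cdots Q_re^{\pm sf}\le e^{\pm sf}\sup_{\eta\in\mathbb R^r}e^{|s||\eta|-|\eta|^2/4}=e^{\pm sf+s^2}.$$
Thus $I_r\le e^{2s^2}$, which proves $(B_1)$.

Let $G=\bigvee_{\tau(S)\le L}|f(X+\xi_S)-f(X)|$. Using $(B_1)$ with both signs gives $\mathbb Ee^{sG}\le2e^{5L+2s^2}$ for $s>0$. Hence
$$\mathbb P\big(G>\sqrt{40L}+x\big)\le2e^{-x^2/8}\qquad(x\ge0),$$
and so $\|G\|_p\le C\sqrt{L+p}$.

Next, $Z=X+U/2$ is, modulo $\ell\mathbb Z^r$, independent of $U$. For fixed $Z$, the function
$$f(X+U)-f(X)=f(Z+U/2)-f(Z-U/2)$$
is odd and $1$-Lipschitz in $U$. We use concentration on the unit cube [10, Chapter 2]: every $1$-Lipschitz $F$ satisfies $\mathbb P(|F(U)-\mathbb EF(U)|>x)\le2e^{-\pi x^2}$. It gives $\|f(X+U)-f(X)\|_p\le C\sqrt p$.

Finally, $|\xi_S-U|\le\sqrt r$ for every $S$. Together these three bounds prove $(B_2)$. ∎

Fix $0<t<1/\gamma$. Call a node $z$ *active at $y$* if $w_z(y)\ge\gamma t$, and put
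$$L=\frac2\kappa\log\frac1{\gamma t}.$$
By $(A_3)$,
$$\sqrt{r\wedge L}\le CD_r(t).\tag{2.5}$$
Write $ny=X+U$ with $X\in\mathbb Z^r+\theta$ and $U\in[-\frac12,\frac12]^r$. For $\mathcal L_n^\theta$, let $N$ be the number of $i$ with $X_i\notin[0,n]$. For $\mathcal P_n^\theta$, let $N=0$.

**Lemma 2.4.** *For every active node $z$ there is a set $S$ with*
$$\tau(S)\le L,\qquad|z-X-\xi_S|\le\sqrt N+CD_r(t).$$

**Proof.** Choose the nearest node $z^*$ so that it differs from $X$ only in the $N$ exceptional coordinates. In each of these it differs by $1$, so $|z^*-X|=\sqrt N$. Put
$$q_i=\frac{\varphi(ny_i-z_i)}{\varphi(ny_i-z_i^*)}\le1,\qquad S=\{i:\ z_i^*=X_i,\ z_i=X_i+\xi_i\},$$
and let $T$ be the set of the remaining $i$ with $z_i\ne z_i^*$. Apply $(A_1)$ with $d=|ny_i-z_i^*|$ and $d'=|ny_i-z_i|$.

- If $i\in S$, then $d=|U_i|$ and $d'=1-|U_i|$, so $q_i\le e^{-\kappa\tau_i/2}$.
- If $i\in T$ and $z_i^*=X_i$, then $d\le\frac12$ and $d'\ge1$, so $q_i\le e^{-\kappa/2}$.
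- If $i\in T$ and $z_i^*\ne X_i$, then $\frac12\le d\le1$ and $d'\ge d+1$, so again $q_i\le e^{-\kappa/2}$.

Since $\prod q_i\ge\gamma t$, we obtain $\tau(S)+\#T\le L$.

For $i\in T$, let $m_i=|z_i-z_i^*|-1$ and $\lambda_i=\log(\varphi(0)/\varphi(m_i))$. Put $m_i=0$ for $i\notin T$. From $d\le1$ and $d'\ge m_i$ we get $\lambda_i\le\log(\gamma/q_i)$. Therefore each $\lambda_i$ is at most $\log(1/t)$, and
$$\sum_{i\in T}\lambda_i\le L\log\gamma+\log\frac1t\le K\log\frac1t,\qquad K=1+\frac{2\log\gamma}\kappa.$$

Split $T$ into as few groups as possible, subject to $\sum\lambda_i\le\log(1/t)$ in each group. At most one group has sum at most $\frac12\log(1/t)$, since two such groups could be merged. So there are at most $2K+1$ groups. The restriction of $m$ to one group has norm at most $D_r(t)$, by the definition of $D_r$. Consequently,
$$|z-z^*-\xi_S|\le|m|+\sqrt{\#T}\le\sqrt{2K+1}\,D_r(t)+\sqrt{r\wedge L},$$
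and (2.5) completes the proof. ∎

**Proof of Theorem 2.1.** The error never exceeds $1$, so we may assume $t<1/\gamma$. We may also assume that $h$ is not constant. By Lemma 2.4, active nodes satisfy $|z-ny|\le2\sqrt r+CD_r(t)$. Now $(A_2)$ and the inequality $\omega(h,\lambda\delta)\le(1+\lambda)\omega(h,\delta)$ give (2.1).

Let $\delta$ be the second argument of $\omega$ in (2.2), and abbreviate $\omega=\omega(h,\delta)$. The function
$$g(x)=\inf_{y\in\mathcal R}\{h(y)+\omega|x-y|/\delta\}$$
is $(\omega/\delta)$-Lipschitz and satisfies $h-\omega\le g\le h$. So $f(x)=(n\delta/\omega)\,g(x/n)$ is $1$-Lipschitz on $[0,n]^r$. Extend $f$ to be even and $2n$-periodic in each variable; it remains $1$-Lipschitz.

Take $y$ and $\theta$ independent and uniform. Then $U$ is uniform and independent of $y$. By $(A_2)$ and Lemma 2.4,
$$|\mathcal L_n^\theta(h;y)-h(y)|\le\gamma t+\omega+\frac\omega{n\delta}\big(\Gamma+\sqrt N+CD_r(t)\big),\tag{2.6}$$
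where
$$\Gamma=\bigvee_{\tau(S)\le L}|f(ny-U+\xi_S)-f(ny)|.$$
Changing the signs of $y_i$ and $U_i$ together leaves $\Gamma$ unchanged. So its law is the same if $ny$ is uniform on $[-n,n]^r$. In that case $ny-U$ is uniform modulo $2n\mathbb Z^r$ and independent of $U$. Hence $(B_2)$ and (2.5) give
$$\|\Gamma\|_p\le C\big(D_r(t)+\sqrt{p\wedge r}\big).$$

The variable $N$ is binomial with $r$ trials and success probability $\mathbb E|U_1|/n=1/(4n)$. Thus $\mathbb Ee^N\le e^{r/n}$, and $\mathbb P(\sqrt N>\sqrt{r/n}+x)\le e^{-x^2}$. Since also $N\le r$,
$$\|\sqrt N\|_p\le\sqrt{r/n}+C\sqrt{p\wedge r}.$$
The bracket in (2.6) therefore has norm at most $Cn\delta$, which proves (2.2). ∎

## 3. Exact rate of approximation

For $0<\beta\le1$, let $H^\beta$ be the class of $h:\mathcal R\to[0,1]$ with $|h(x)-h(y)|\le|x-y|^\beta$. Let $H^\beta_{\rm per}$ be the corresponding class of functions on $\mathbb R^r$ that are $1$-periodic in each variable. The activation enters through the quantity
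$$\varepsilon_{n,r}=\bigvee_{m\in\mathbb Z^r}\Big(\frac{|m|}n\Big)^\beta\wedge\frac{\rho(m)}{\rho(0)}.$$
We have $\varepsilon_{n,r}\le t\vee(D_r(t)/n)^\beta$ for every $t$. So $(A_3)$ gives
$$\lim_{n\to\infty}\sup_r\varepsilon_{n,r}=0.\tag{3.1}$$
Explicit orders are computed in Section 5.

**Theorem 3.1.** *For all $n,r\ge1$, $1\le p\le\infty$, $0<\beta\le1$ and $\theta\in[0,1)^r$,*
$$\sup_{h\in H^\beta}\|\mathcal L_n^\theta h-h\|_p\asymp1\wedge\Big[\varepsilon_{n,r}+\Big(\frac{\sqrt r}n\Big)^\beta\Big],\tag{3.2}$$
$$\sup_{h\in H^\beta}\mathcal E_p(\mathcal L_n,h)\asymp1\wedge\Big[\varepsilon_{n,r}+\Big(\frac{\sqrt{p\wedge r}}n\Big)^\beta+\Big(\frac{\sqrt r}{n^{3/2}}\Big)^\beta\Big].\tag{3.3}$$

**Proof.** Write $\varepsilon=\varepsilon_{n,r}$. The upper bounds are trivial if $2\varepsilon>1$. Otherwise $(D_r(2\varepsilon)/n)^\beta\le\varepsilon$, and we apply Theorem 2.1 with $t=2\varepsilon$.

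For the lower bounds we treat each term separately. Steps 1 and 2 settle the case $n\le3$, so in Steps 3 and 4 we assume $n\ge4$. We use the fact that $x\mapsto1\wedge x_+^\beta$ is $\beta$-Hölder with constant $1$.

*Step 1: the term $(\sqrt r/n)^\beta$.* We use the standard device of a function vanishing at all nodes:
$$h(y)=1\wedge\big(\operatorname{dist}(ny,\mathbb Z^r+\theta)/n\big)^\beta.$$
Then $\mathcal L_n^\theta h=0$ and $h(y)=1\wedge(|U|/n)^\beta$. For uniform $y$, we have $\mathbb E|U|^2=r/12$ and $|U|^2\le r/4$. Hence $|U|^2\ge r/24$ with probability at least $1/6$, and $\|h\|_1\ge c\,(1\wedge(\sqrt r/n)^\beta)$.

*Step 2: the term $(\sqrt{p\wedge r}/n)^\beta$.* Let $d=\lfloor p\wedge r\rfloor$ and $y'=(y_1,\dots,y_d)$, and put
$$h(y)=1\wedge\Big(\frac{\operatorname{dist}(ny',\mathbb Z^d)-\sqrt d/8}n\Big)_+^\beta.$$
With probability $4^{-d}$, all of $\theta_1,\dots,\theta_d$ are within $1/8$ of an integer, and then $\mathcal L_n^\theta h=0$. Independently, with probability $2^{-d}$, all of $ny_1,\dots,ny_d$ are at least $1/4$ from the integers, and then $h(y)\ge1\wedge(\sqrt d/(8n))^\beta$. Since $8^{-d/p}\ge1/8$, the bound follows.

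*Step 3: the term $\varepsilon$.* Take a vector $m$ with non-negative coordinates that attains $\varepsilon$, and replace each $m_i$ by $m_i\wedge\lfloor n/4\rfloor$. Then
$$\rho(m)\ge\varepsilon\rho(0),\qquad|m|\ge n\varepsilon^{1/\beta}/8,\qquad m_i\le n/4.$$
Put $b_i=\lceil nm_i/(4|m|^2)\rceil$. Then $0\le b_i\le n/2$ and $\langle b,m\rangle\ge n/4$. By $(A_3)$,
$$|b|\le2\varepsilon^{-1/\beta}+\sqrt{\log_\gamma(1/\varepsilon)}\le C\varepsilon^{-1/\beta}.$$
Hence, for a small $c_0>0$ depending only on $\mu$, the functions
$$h_\phi(y)=c_0\varepsilon\big(1+\cos(2\pi\langle b,y\rangle+\phi)\big),\qquad0\le\phi<2\pi,$$
belong to $H^\beta_{\rm per}$ and are bounded by $\varepsilon$.

Fix $\theta$, let $y$ be uniform, and set
$$S=\{i:\ U_i\ge0,\ \tfrac12\le ny_i\le\tfrac{3n}4\}.$$
The interval $[\frac12,\frac{3n}4]$ contains at least $n/2$ non-overlapping unit intervals, so $\mathbb P(i\in S)\ge1/4$. The ratio $\sum_{i\in S}b_im_i/\langle b,m\rangle$ lies in $[0,1]$ and has mean at least $1/4$. It is therefore at least $1/8$ with probability at least $1/8$.

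On this event, $\sum_{i\in S}b_im_i\ge n/32$. Move from $0$ to $\sum_{i\in S}m_ie_i$ by unit steps. Each step increases $\langle b,\cdot\rangle/n$ by at most $1/2$. So we meet an integer vector $m'$, supported in $S$, with
$$0\le m_i'\le m_i,\qquad\tfrac1{32}\le\langle b,m'\rangle/n\le\tfrac{17}{32}.$$
For $i\in S$ we have $z_i^*=X_i\in[0,3n/4]$ and $U_i\ge0$. Hence $z'=z^*+m'$ is a node, and its weight is at least $\rho(m')/\rho(0)\ge\varepsilon$. It follows that
$$\mathcal L_n^\theta(h_\phi;y)\ge h_\phi(z^*/n)\vee h_\phi(z'/n).$$

Now take $\phi$ uniform. Each difference $h_\phi(x)-h_\phi(y)$ has mean zero, so the mean of its positive part is half the mean of its absolute value. By the triangle inequality,
$$\mathbb E_\phi|\mathcal L_n^\theta(h_\phi;y)-h_\phi(y)|\ge\tfrac14\mathbb E_\phi|h_\phi(z^*/n)-h_\phi(z'/n)|\ge\frac{c_0\varepsilon}\pi\sin\frac\pi{32}.$$
Thus $\mathbb E_\phi\|\mathcal L_n^\theta h_\phi-h_\phi\|_1\ge c\varepsilon$ for every $\theta$. Choosing $\phi$ gives the bound in (3.2). Averaging over $\theta$ first and then choosing $\phi$ gives the bound in (3.3).

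*Step 4: the term $(\sqrt r/n^{3/2})^\beta$.* Put $\lambda=r/n$. If $\lambda$ is below any fixed constant, Step 2 suffices. So let $\lambda$ be large, and put
$$\chi(x)=\operatorname{dist}(x,[1,n-1])^2,\qquad\Delta(x)=\operatorname{dist}(x,[1,n-1]^r)=\Big(\sum_i\chi(x_i)\Big)^{1/2}.$$
Take $y$ and $\theta$ independent and uniform. Then $\mathbb E\chi(ny_i)=2/(3n)$. Given $\theta_i$, the coordinate $z_i^*$ equals its smallest possible value $\theta_i$ with probability $(\theta_i+\frac12)/n$. The other end of the interval is symmetric, so
$$\mathbb E\chi(z_i^*)=\frac2n\int_0^1(1-s)^2\big(s+\tfrac12\big)\,ds=\frac1{2n}.$$
Thus $\Delta(ny)^2$ and $\Delta(z^*)^2$ have means $2\lambda/3$ and $\lambda/2$. Each is a sum of independent variables in $[0,1]$, so each has variance at most $\lambda$. By Chebyshev's inequality, once $\lambda$ exceeds an absolute constant, with probability at least $1/2$ we have
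$$\Delta(ny)\ge\tfrac45\sqrt\lambda\qquad\text{and}\qquad\Delta(z^*)\le\tfrac34\sqrt\lambda.$$
Define
$$h(y)=1\wedge\Big(\frac{\frac45\sqrt\lambda-\Delta(ny)}n\Big)_+^\beta.$$
On the event above, $h(y)=0$, whereas $\mathcal L_n^\theta(h;y)\ge h(z^*/n)\ge1\wedge(\sqrt\lambda/(20n))^\beta$. This completes the proof. ∎

Together with (3.1), the theorem gives two thresholds.

**Corollary 3.2.** *Fix $\beta$ and $p<\infty$, and let $n\to\infty$ with $r=r(n)$. The worst-case error (3.2) tends to zero if and only if $r=o(n^2)$. The averaged worst-case error (3.3) tends to zero if and only if $r=o(n^3)$.*

## 4. Max-min quasi-interpolation operators in high dimension

The term $\sqrt r/n^{3/2}$ comes from the boundary of the cube. For periodic functions it disappears.

**Theorem 4.1.** *Let $h:\mathbb R^r\to[0,1]$ be continuous and $1$-periodic in each variable. For $0<t\le1$ and $1\le p\le\infty$,*
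$$\mathcal E_p(\mathcal P_n,h)\le Ct+C\omega\Big(h,\frac{D_r(t)+\sqrt{p\wedge r}}n\Big).\tag{4.1}$$
*Moreover,*
$$\sup_{h\in H^\beta_{\rm per}}\mathcal E_p(\mathcal P_n,h)\asymp1\wedge\Big[\varepsilon_{n,r}+\Big(\frac{\sqrt{p\wedge r}}n\Big)^\beta\Big].\tag{4.2}$$

**Proof.** Repeat the proof of (2.2), with $\delta$ taken from (4.1) and the infimum defining $g$ taken over $\mathbb R^r$. Now $f$ is already $n$-periodic, $N=0$, and $(B_2)$ applies directly. This gives (4.1), and the choice $t=2\varepsilon_{n,r}$ gives the upper bound in (4.2). The test functions in Steps 2 and 3 above are periodic, and both steps apply unchanged to $\mathcal P_n^\theta$. ∎

For fixed $p<\infty$, the right side of (4.1) is bounded independently of $r$. The next result identifies the activations for which such a bound is possible.

**Theorem 4.2.** *Do not assume (d), and fix $0<\beta\le1$ and $1\le p<\infty$. Then*
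$$\lim_{n\to\infty}\ \sup_{r\ge1}\ \sup_{h\in H^\beta_{\rm per}}\mathcal E_p(\mathcal P_n,h)=0$$
*if and only if (d) holds. If (d) fails, the double supremum is at least $1/4$ for every $n\ge4$.*

**Proof.** Sufficiency follows from (4.2) and (3.1).

Suppose that (d) fails, so that $\varphi'(\frac12)=0$. Fix $n\ge4$, and put
$$F(y)=\frac1{\sqrt r}\sum_{i=1}^r\Big(\operatorname{dist}(y_i,\mathbb Z)-\frac14\Big),\qquad h=(F\vee0)\wedge\tfrac12.$$
Then $h$ is $1$-Lipschitz with values in $[0,1]$, so $h\in H^\beta_{\rm per}$.

Take $y$ and $\theta$ independent and uniform. Then $X/n$ is uniform modulo $\mathbb Z^r$ and independent of $U$. Fix $A>4n$, and let
$$S=\{i:\ \xi_i=1,\ \ \tau_i\le A/\sqrt r,\ \ X_i/n\in[0,\tfrac14]+\mathbb Z\}.$$
As $r\to\infty$, we have $\#S/\sqrt r\to A/8$ in probability. The node $z=X+\xi_S$ satisfies
$$-\log w_z(y)=\sum_{i\in S}\log\frac{\varphi((1-\tau_i)/2)}{\varphi((1+\tau_i)/2)}=\#S\cdot o(r^{-1/2}),$$
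so $w_z(y)\to1$ in probability. Also,
$$F(z/n)=F(X/n)+\frac{\#S}{n\sqrt r},$$
and $F(X/n)$ has mean $0$ and variance $1/48$. By Chebyshev's inequality, $\mathcal P_n^\theta(h;y)=\frac12$ with probability at least
$$1-\frac1{48}\Big(\frac A{8n}-\frac12\Big)^{-2}-o(1).$$
On the other hand, $h(y)=0$ with probability $1/2$, by symmetry. Letting $r\to\infty$ and then $A\to\infty$ gives the lower bound $1/4$ for $p=1$, and hence for every $p$. ∎

No averaging over $\theta$ is needed if point samples are replaced by cell means. Using the weights of $\mathcal P_n^0$, define the following centred multivariate form of the Kantorovich operator of [3]:
$$\mathcal K_n(h;y)=\bigvee_{k\in\mathbb Z^r}\Big(\int_{[-1/2,1/2]^r}h\Big(\frac{k+v}n\Big)\,dv\Big)\wedge w_k(y).$$

**Theorem 4.3.** *Under the hypotheses of Theorem 4.1, $\|\mathcal K_nh-h\|_p$ is bounded by the right side of (4.1).*

**Proof.** Define $\delta$, $\omega$ and $f$ as in the proof of Theorem 4.1. Let $y$ be uniform, and let $V$ be independent of $y$ and uniform on $[-\frac12,\frac12]^r$. Write $ny=X+U$ with $X\in\mathbb Z^r$. Modulo $n\mathbb Z^r$, the point $X+V$ is uniform and independent of $U$. By Lemma 2.4, every active $k$ satisfies
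$$|f(k+V)-f(ny)|\le W,$$
where
$$W=CD_r(t)+\bigvee_{\tau(S)\le L}|f(X+V+\xi_S)-f(X+V+U)|+|f(ny+V)-f(ny)|.$$
Apply $(B_2)$ to the second term. Apply it again, with $L=0$ and $V$ in place of $U$, to the third. With (2.5), this gives $\|W\|_p\le Cn\delta$. By $(A_2)$,
$$|\mathcal K_n(h;y)-h(y)|\le\gamma t+\omega+\frac\omega{n\delta}\,\mathbb E_VW,$$
and Jensen's inequality completes the proof. ∎

## 5. Examples

In this section $n\ge2$, and constants may also depend on $\beta$ and $\alpha$. They do not depend on $r$.

**Logistic function and hyperbolic tangent.** Both are strictly concave on $[0,\infty)$, so (d) holds. For integers $j\ge0$, we have $e^{-Cj}\le\varphi(j)/\varphi(0)\le e^{-cj}$. Thus $\rho(m)/\rho(0)\le e^{-c|m|}$, and multiples of $e_1$ give a matching lower bound for $\varepsilon_{n,r}$:
$$\varepsilon_{n,r}\asymp\Big(\frac{\log n}n\Big)^\beta.$$
With $\beta=1$, this yields the table in Section 1.

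**Algebraic decay.** Assume (c). By concavity, $\mu'(x)\le2\mu(-x/2)/x$ for $x>0$. Hence $\varphi(x)\le\mu'(x-1)=O(x^{-\alpha-1})$ as $x\to\infty$. Since also $\varphi(j)/\varphi(0)\le1/\gamma$ for $j\ge1$, there is $c>0$ such that
$$\varphi(j)/\varphi(0)\le(1+cj)^{-\alpha-1}\qquad(j=0,1,2,\dots).$$
Therefore $\rho(m)/\rho(0)\le(1+c|m|)^{-\alpha-1}$, and
$$\varepsilon_{n,r}\le Cn^{-\beta(\alpha+1)/(\alpha+1+\beta)}.$$
Even for fixed $r$, this improves the rate $n^{-\alpha\beta/(\alpha+\beta)}$ of [12, Corollary 3.2]. Multiples of $e_1$ show that it is exact when $\varphi(x)\asymp x^{-\alpha-1}$ for large $x$. An example is $\mu(x)=\frac12+\frac1\pi\arctan x$, with $\alpha=1$.

**Ramp function.** The function $\mu(x)=((x+\frac12)\vee0)\wedge1$ does not satisfy (b). Its kernel nevertheless satisfies $(A_1)$ with $\kappa=1$, and this is all that Theorems 2.1, 3.1, 4.1 and 4.3 use. Here $\rho(m)/\rho(0)=2^{-|m|^2}$ on $\{-1,0,1\}^r$, and $\rho(m)=0$ at all other lattice points. Hence
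$$\varepsilon_{n,r}\asymp\Big(\frac{\sqrt{r\wedge\log n}}n\Big)^\beta.$$
For Lipschitz periodic functions and fixed $p<\infty$, the averaged error thus rises from order $1/n$ in one variable to order $\sqrt{\log n}/n$ in about $\log n$ variables. Further variables do not change its order.

## Conclusion

We have found the exact joint dependence on $n$, $r$ and $p$ of the error of max-min neural network operators on Hölder classes. For fixed finite $p$, the growth of the error with the dimension has two sources. Functions that vanish on the grid contribute $(\sqrt r/n)^\beta$, and the boundary of the cube contributes $(\sqrt r/n^{3/2})^\beta$. The competition among the neurons contributes a term that is small uniformly in $r$ exactly when condition (d) holds. These statements concern the mesh size; the number of neurons is still about $n^r$.
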